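# A Short Proof of the Optimal Delay of Shared-Cache Networks with Uncoded Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parrinello, Ünsal and Elia determined the optimal worst-case delay of a network in which an $N_0$-antenna transmitter serves $K$ users that share $\Lambda$ caches. Their theorem assumes uncoded placement fixed before the users are assigned to caches, at least $K$ files, high SNR with perfect channel knowledge, and at least $N_0$ users at every occupied cache. We give a short, self-contained proof. Rank the caches by population and, for a set of caches, count the users whose cache precedes the whole set. The delay of the scheme and the lower bound are both averages of this one count, and the antennas enter only through two standard facts about the channel without caches. The proof needs no side-information graph, no enumeration of demands and no rearrangement of binomial sums. It also shows that, for normalized cache size $\gamma$, the $\lfloor\Lambda\gamma\rfloor$ least populated caches need not have $N_0$ users.

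## I. Introduction

When several users share a cache, the benefit of coded caching depends on how evenly the users are spread over the caches. This dependence is known exactly under uncoded placement, for a wide range of parameters. The purpose of this paper is to derive it with very little calculation.

### A. Coded Caching

Maddah-Ali and Niesen [1] studied $K$ users on a shared link, each caching a fraction $\gamma$ of a library of $N$ files. For integer $K\gamma$, their scheme meets any demand in time $K(1-\gamma)/(1+K\gamma)$. Wan, Tuninetti and Piantanida [2] used the acyclic bound of index coding to prove this optimal under uncoded placement when $N\ge K$. Yu, Maddah-Ali and Avestimehr [3] found the optimum under uncoded placement for all $N$ and $K$, using a genie-aided form of the same bound.

### B. Coded Caching with Shared Caches

Parrinello, Ünsal and Elia [4] extended the theory to shared caches, unequal cache populations and multiple antennas. Their scheme runs in rounds, and a separate binomial computation brings its delay into closed form. Their converse builds a side-information graph, applies a multi-sender index coding bound, and counts how often each subfile occurs in a family of acyclic subgraphs. Later work on repeated demands [5] and on decentralized placement [6] keeps the rounds and the index coding formulation.

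Two works on related single-antenna problems are closest to the argument below. Tuninetti [7, Appendix A] gives a brief probabilistic version of the converse of [2], [3] for networks with offline users, which in our terms have at most one user per cache. Bayat, Wan and Caire [8] replace rounds, in a routing network, by one zero-padded multicast message per set of caches.

*Current work.* We prove Theorems 1 and 2 of [4] in full, by expressing both the scheme and the converse through the single count $u(S)$ of Section III-C. The table shows what this removes. Its section numbers refer to the arXiv version of [4].

| Step in [4] | Replacement here |
|---|---|
| Rounds, count of idle sets, and binomial rearrangement (IV-B, VII-G) | Splitting off the least element of a set, in (7) |
| Side-information graph, acyclic subgraphs, and multi-sender bound (V, VII-A, VII-B) | One induction and Fano's inequality |
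| Enumeration and simplification of subfile multiplicities (VII-C, VII-D) | The probability (9), for a single bit |
| Monotonicity and optimization over subfile sizes (VII-E, VII-F) | The difference formula (5) and the average (10) |

The proof also supplies two steps that are only asserted in that version: the convexity required for Jensen's inequality, and the validity of the cut-set bound on the Gaussian channel itself.

The underlying techniques are not new. The placement is that of [1]. Ranking caches by population and serving users in cyclic windows come from [4], and superposing zero-forced signals comes from Lampiris and Elia [9] through [4]. Successive decoding, followed by averaging and convexity, is the method of [2], [3], [7]. Our contribution is an arrangement of these ideas in which unequal populations and multiple antennas require no additional combinatorics.

### C. Notation

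We write $[m]=\{1,\dots,m\}$. A $t$-set is a subset of $[\Lambda]$ with $t$ elements, and $\min\emptyset=\Lambda+1$. We set $\binom ab=0$ for $b>a$. Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### D. Paper Outline

Section II fixes the model and Section III states the results. Section IV gives the scheme, Section V gives the converse, and Section VI concludes. The Appendix proves the two facts about the channel.

## II. System Model

A transmitter with $N_0$ antennas holds files $W^1,\dots,W^N$, which are independent and consist of $F$ uniform bits each. There are $K\le N$ users and $\Lambda\le K$ caches.

*a) Cache placement phase.* Each cache stores at most $\gamma NF$ library bits, without coding. The positions of these bits are chosen before the association and the demands are known.

*b) User-to-cache association.* Each user is then attached to one cache, which it reads for free. The *profile* $\mathcal L=(L_1,\dots,L_\Lambda)$ of the association lists the cache populations in nonincreasing order. Zero entries are allowed.

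*c) Content delivery.* User $k$ requests $W^{d_k}$, and all nodes learn the association and the demands. In each channel use, user $k$ receives

$$y_k=\mathbf h_k^T\mathbf x+w_k .$$

The input $\mathbf x\in\mathbb C^{N_0}$ has average power at most $P$, and the noises are independent $\mathcal{CN}(0,1)$ variables. The $K\times N_0$ matrix $\mathbf H$ with rows $\mathbf h_k^T$ follows a stationary ergodic process, possibly constant. This process is independent of the files and the noise, and is known to all nodes. We assume:

- **(A1)** $\kappa:=\mathbb E\log(1+\|\mathbf H\|^2)$ is finite.
- **(A2)** Almost surely, any $N_0$ or fewer rows of $\mathbf H$ are linearly independent.

Both are implicit in [4], where the links have finite ergodic capacity and the channel submatrices are inverted.

*d) Performance measure.* A scheme provides, for each $P$, a sequence of codes with $F\to\infty$. For every association with profile $\mathcal L$ and every demand, the probability that some user errs must tend to zero. If the codes take $n$ channel uses in the worst case, the delay of the scheme is

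$$T=\limsup_{P\to\infty}\ \limsup_{F\to\infty}\ \frac{n\log P}{F}.$$

All durations below are measured on this scale. The infimum of $T$ over schemes is $T^*(\mathcal L,N_0)$.

We also cover the *noiseless model*. There $y_k=\mathbf h_k^T\mathbf x$ over a finite field $\mathbb F_q$, the matrix $\mathbf H$ is fixed and satisfies (A2), and $\log q$ replaces $\log P$. For $N_0=1$ this is the error-free shared link, and in general it is a multi-server linear network as in [10].

## III. Main Results

For $t=0,1,\dots,\Lambda$, put

$$c_t=\frac{\sum_{r=1}^{\Lambda-t}L_r\binom{\Lambda-r}{t}}{\binom{\Lambda}{t}},\tag{1}$$

and let $\bar c:[0,\Lambda]\to\mathbb R$ be the lower convex envelope of the points $(t,c_t)$. All statements refer to the model of Section II, so the placement is uncoded and $N\ge K$.

### A. Shared-Link Coded Caching with Shared Caches

**Theorem 1** ([4, Theorem 1]). *For every profile $\mathcal L$ and every $\gamma\in[0,1]$, we have $T^*(\mathcal L,1)=\bar c(\Lambda\gamma)$.*

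*Proof.* This is the case $N_0=1$ of Theorem 2, whose condition on the profile then always holds. ∎

**Remark 1.** On the error-free shared link, users at the same cache have identical observations, so they can be merged into one user with several requests. Theorem 1 therefore also gives the optimal delay for multiple file requests, as noted in [4].

### B. Multi-Antenna Coded Caching with Shared Caches

**Theorem 2.** *Let $\gamma\in[0,1]$, and suppose that each $L_r$ with $r\le\Lambda-\lfloor\Lambda\gamma\rfloor$ is either zero or at least $N_0$. Then*

$$T^*(\mathcal L,N_0)=\frac{\bar c(\Lambda\gamma)}{N_0},\tag{2}$$

*and this equals $c_{\Lambda\gamma}/N_0$ when $\Lambda\gamma$ is an integer. The inequality $T^*(\mathcal L,N_0)\ge\bar c(\Lambda\gamma)/N_0$ holds for every profile.*

*Proof.* Section IV proves the upper bound and Section V the lower bound. The values at integers follow from Lemma 1 below. ∎

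This contains [4, Theorem 2], which imposes the condition on every $L_r$.

**Remark 2.** The converse uses only that the library has $NF$ bits in total and that the caches hold at most $\Lambda\gamma NF$ bits in total. Like the converse of [4], it therefore allows unequal file sizes and unequal cache sizes.

### C. Interpretation of Results

Give the cache with $L_r$ users the *rank* $r$, breaking ties arbitrarily. For a set of ranks $S\subseteq[\Lambda]$, define

$$u(S)=\sum_{r<\min S}L_r .\tag{3}$$

This is the number of users whose cache comes before every cache in $S$.

**Lemma 1.** *For $0\le t\le\Lambda$,*

$$c_t=\binom{\Lambda}{t}^{-1}\sum_{|S|=t}u(S).\tag{4}$$

*The sequence $(c_t)$ is nonincreasing and convex. Hence $\bar c$ is its piecewise linear interpolation and is nonincreasing.*

*Proof.* Exactly $\binom{\Lambda-r}{t}$ of the $t$-sets satisfy $r<\min S$, which gives (4).

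Next, $\binom{\Lambda-r}{t}/\binom\Lambda t=\binom{\Lambda-t}{r}/\binom\Lambda r$, since each side is the probability that a uniform $r$-set and an independent uniform $t$-set are disjoint. Pascal's rule then gives, for $0\le t<\Lambda$,

$$c_t-c_{t+1}=\sum_{r=1}^{\Lambda}L_r\binom{\Lambda-t-1}{r-1}\Big/\binom{\Lambda}{r}.\tag{5}$$

Every term is nonnegative and nonincreasing in $t$. ∎

Formula (4) also explains the effect of uneven populations. Each $u(S)$ is a sum of the $m$ largest populations for some $m$, so it is at least $mK/\Lambda$. When $\Lambda$ divides $K$, the uniform profile attains all these bounds at once and thus minimizes every $c_t$.

## IV. Coded Caching Scheme

The scheme superposes transmissions designed for a channel without caches. We first record what such a transmission achieves.

**Lemma 2** (Delivery without caches). *Let $\ell\ge N_0$ be an integer. Any group of at most $\ell$ users can be sent one message of $\beta F$ bits each in time $\ell\beta/N_0$, with power at most $P/\Lambda^2$. The power bound holds, and the error probability vanishes, uniformly over the values of the messages.*

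*Proof.* Seat the users at a round table with $\ell$ seats, some possibly empty, and cut each message into $N_0$ equal parts. For each seat in turn, take the window of $N_0$ consecutive seats starting there, and send one new part to every user in the window. Zero forcing does this in time $\beta/N_0$ (Appendix A). There are $\ell$ windows, and each seat lies in $N_0$ of them. ∎

### A. Description of the General Scheme

Suppose first that $t=\Lambda\gamma$ is an integer.

*1) Cache placement phase.* As in [1], cut each file $W^m$ into equal subfiles $W^m_S$, one for each $t$-set $S$, and store $W^m_S$ in the caches of $S$. A subfile is a fraction $\beta=1/\binom\Lambda t$ of a file, and each cache holds a fraction $t/\Lambda=\gamma$ of the library.

*2) Delivery phase.* The placement is symmetric, so we may number the caches by rank. Let $G_r$ be the group of $L_r$ users at cache $r$.

There is one transmission for each $(t+1)$-set $Q$. In it, for every $r\in Q$, each user $k\in G_r$ is sent the subfile $W^{d_k}_{Q\setminus\{r\}}$.

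The largest group involved has $\ell=L_{\min Q}$ users. If $\ell=0$, nothing needs to be sent. Otherwise $\ell\ge N_0$ by hypothesis, because $\min Q\le\Lambda-t$. For each $r\in Q$, let $\mathbf x_r$ be the signal that Lemma 2, with this $\ell$, would use to serve $G_r$ alone. The transmitter sends

$$\mathbf x=\sum_{r\in Q}\mathbf x_r .\tag{6}$$

This takes time $L_{\min Q}\,\beta/N_0$. By the triangle inequality its power is at most $P$.

*3) Decoding.* Let $k\in G_r$ with $r\in Q$. For any other $s\in Q$, the signal $\mathbf x_s$ is determined by the channel matrices and by subfiles with index $Q\setminus\{s\}$. This index contains $r$, so user $k$ has those subfiles in its cache. It subtracts $\mathbf h_k^T\mathbf x_s$ for every $s\ne r$ and then decodes as in Lemma 2.

In this way user $k$ obtains each missing subfile $W^{d_k}_S$, where $r\notin S$, from the transmission $Q=S\cup\{r\}$. Repeated demands cause no difficulty, since Lemma 2 holds for all values of the messages.

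### B. Calculation of Delay

Each $(t+1)$-set is uniquely of the form $Q=\{r\}\cup S$ with $|S|=t$ and $r<\min S$. Therefore

$$T=\frac{\beta}{N_0}\sum_{|Q|=t+1}L_{\min Q}=\frac{\beta}{N_0}\sum_{|S|=t}u(S)=\frac{c_t}{N_0}.\tag{7}$$

For the uniform profile, the first sum has $\binom{\Lambda}{t+1}$ equal terms, and (7) becomes $K(1-\gamma)/(N_0(t+1))$.

Now let $\Lambda\gamma=t+\theta$ with $t$ an integer and $0<\theta<1$. Apply the scheme with parameter $t$ to a fraction $1-\theta$ of every file, and the scheme with parameter $t+1$ to the rest. The hypothesis on the profile covers both parameters, and the cache constraint is met. By Lemma 1 the delay is

$$\frac{(1-\theta)c_t+\theta c_{t+1}}{N_0}=\frac{\bar c(\Lambda\gamma)}{N_0}.$$

Throughout, sizes are rounded down to integers. The $O(1)$ leftover bits of each file are left uncached and sent separately in $o(F)$ channel uses. This proves the upper bound in (2). ∎

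### C. Scheme Example: $\Lambda=3$, $N_0=2$ and $\mathcal L=(8,5,2)$

This is the example of [4], with $\gamma=1/3$. The transmissions $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ last $8/6$, $8/6$ and $5/6$, for a total of $7/2$. The third population never sets a duration. The same delay is therefore optimal for the profile $(8,5,1)$, which lies outside the hypothesis of [4, Theorem 2].

## V. Information Theoretic Converse

Fix any profile and any code of length $n$. Let $\epsilon<1$ bound the probability that some user errs, over all associations with this profile and all demands. We use one fact about the channel: even if the receivers pool their signals, they learn only about $N_0\log P$ bits per channel use.

**Lemma 3** (Pooled receivers). *Fix an association and a demand, and let $B$ be a set of bit positions in the library. Suppose that the bits in $B$ can be recovered, with error probability at most $\epsilon$, from the $K$ received signals, the channel matrices and the bits outside $B$. Then*

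$$(1-\epsilon)|B|\le 1+nN_0\big(\log(1+P)+\kappa\big).\tag{8}$$

*In the noiseless model, the right side is $1+nN_0\log q$.*

*Proof.* See Appendix B. ∎

It remains to find a large set $B$ of this kind.

*Fresh bits.* Divide the users into fixed groups $G_1,\dots,G_\Lambda$ of sizes $L_1,\dots,L_\Lambda$. Take any ranking of the caches and attach $G_r$ to the cache of rank $r$. This association has profile $\mathcal L$. Take also any demand with $K$ distinct entries.

Call a library bit *fresh* if, for some $r$, its file is requested by a user of $G_r$ and none of the caches of ranks $1,\dots,r$ stores it. Let $B$ be the set of fresh bits.

*The fresh bits satisfy the hypothesis of Lemma 3.* A decoder with the data listed in the lemma treats the groups in order. Suppose it has the files requested by $G_1,\dots,G_{r-1}$. By definition, any fresh bit in the cache of rank $r$ belongs to one of those files. All other bits in that cache were given. The decoder thus knows the whole cache and can run the decoders of the users in $G_r$. By induction, whenever no user errs, it recovers all requested files, and hence all fresh bits.

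*Counting the fresh bits.* Choose the ranking and the distinct demands uniformly and independently. Consider a bit $b$ stored in $t_b$ caches. The ranks of those caches form a uniform $t_b$-set $S$.

Given the ranking, $b$ is fresh exactly when its file is requested by one of the $u(S)$ users whose cache precedes $S$. Each of them requests that file with probability $1/N$, and no two request it together. By (4),

$$\Pr(b\text{ is fresh})=\frac{\mathbb E\,u(S)}{N}=\frac{c_{t_b}}{N}.\tag{9}$$

Now sum over the $NF$ library bits. The cache constraint gives $\sum_b t_b\le\Lambda\gamma NF$, and $\bar c$ is convex and nonincreasing, so

$$\frac{\mathbb E|B|}{F}=\frac1{NF}\sum_b c_{t_b}\ \ge\ \bar c\Big(\frac1{NF}\sum_b t_b\Big)\ \ge\ \bar c(\Lambda\gamma).\tag{10}$$

Some ranking and demand therefore have $|B|\ge F\,\bar c(\Lambda\gamma)$. For them, Lemma 3 gives

$$(1-\epsilon)\,\bar c(\Lambda\gamma)\le\frac1F+\frac nF\,N_0\big(\log(1+P)+\kappa\big).$$

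Let $F\to\infty$, so that $\epsilon\to0$, and then let $P\to\infty$. We obtain $T\ge\bar c(\Lambda\gamma)/N_0$. In the noiseless model only the first limit is needed. This completes the proof of Theorem 2. ∎

### A. Example for $N_0=2$ and $\mathcal L=(8,5,2)$

A bit stored in a single cache has $u(S)=0$, $8$ or $13$, according to whether that cache has rank 1, 2 or 3. Thus $c_1=7$, and in the same way $(c_0,c_1,c_2,c_3)=(15,7,8/3,0)$. For $\gamma=1/3$, every placement admits an association and a demand with at least $7F$ fresh bits. Two antennas need time $7/2$ to carry them, which matches Section IV-C.

## VI. Conclusions

The proof shows why the two bounds of [4] meet. Under the symmetric placement with distinct demands, the fresh bits are exactly those sent to the first-ranked group of each transmission. The condition on the profile lets that group use all $N_0$ antennas, and the other groups are served during the same time. The converse shows that no uncoded placement has fewer fresh bits on average. When one of the first $\Lambda-\lfloor\Lambda\gamma\rfloor$ populations lies strictly between $0$ and $N_0$, the lower bound remains valid, but we do not claim that it is tight.

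## VII. Appendix

### A. Zero Forcing

We use the coding theorem for the scalar fading channel [11, Section 5.4]. Let $y=gs+w$, where $w$ is unit-power white Gaussian noise and the gain $g$ is stationary, ergodic and known to the receiver. Then every rate below $\mathbb E\log(1+|g|^2P')$ is achievable, with all codewords of power at most $P'$ and with vanishing maximal error probability.

Let $J$ be a set of at most $N_0$ users. By (A2), for each $k\in J$ we can choose a unit vector $\mathbf v_k$, as a function of the current $\mathbf H$, such that

$$g_k:=\mathbf h_k^T\mathbf v_k\ne0,\qquad \mathbf h_j^T\mathbf v_k=0\quad\text{for } j\in J\setminus\{k\}.$$

Send $\sum_{k\in J}\mathbf v_ks_k$, where $s_k$ is a codeword of power at most $P'=P/(\Lambda N_0)^2$. The total power is at most $P/\Lambda^2$, and user $k$ receives $g_ks_k+w_k$. Since $g_k\neq0$ almost surely, Fatou's lemma gives

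$$\liminf_{P\to\infty}\frac{\mathbb E\log(1+|g_k|^2P')}{\log P}\ge1 .$$

There are finitely many pairs $(J,k)$, so a common rate $(1-o(1))\log P$ works for all of them. Each user in $J$ thus receives $\beta F/N_0$ bits in time $\beta/N_0$.

In the noiseless model, scale $\mathbf v_k$ so that $g_k=1$. Each user in $J$ then receives one field symbol per channel use. ∎

### B. Proof of Lemma 3

Let $W_B$ denote the bits in $B$. Let $V$ consist of the other library bits and the channel matrices $\mathbf H^n=(\mathbf H_1,\dots,\mathbf H_n)$. Write $\mathbf y_i=\mathbf H_i\mathbf x_i+\mathbf w_i$ for the vector of all outputs at time $i$. Since $W_B$ is uniform and independent of $V$, Fano's inequality gives

$$(1-\epsilon)|B|-1\le I(W_B;\mathbf y^n\mid V).$$

In the noiseless model, the right side is at most the entropy of the input, which is at most $nN_0\log q$.

In the Gaussian model, put $\Sigma_i=\mathbb E[\mathbf x_i\mathbf x_i^*\mid\mathbf H^n]$. Gaussian vectors maximize differential entropy for given second moments, so

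$$I(W_B;\mathbf y^n\mid V)\le\sum_{i=1}^n\big(h(\mathbf y_i\mid\mathbf H^n)-h(\mathbf w_i)\big)\le\sum_{i=1}^n\mathbb E\log\det\big(\mathbf I+\mathbf H_i\Sigma_i\mathbf H_i^*\big).$$

The matrix $\mathbf H_i\Sigma_i\mathbf H_i^*$ has at most $N_0$ nonzero eigenvalues, each at most $\|\mathbf H_i\|^2\operatorname{tr}\Sigma_i$. Since $1+ab\le(1+a)(1+b)$ for $a,b\ge0$, the last sum is at most

$$N_0\sum_{i=1}^n\big(\kappa+\mathbb E\log(1+\operatorname{tr}\Sigma_i)\big)\le nN_0\big(\kappa+\log(1+P)\big).$$

The final step uses the concavity of the logarithm and the power constraint. ∎
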